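# Sampling Limits for Set-Membership Estimation of Drifting Parameters: A Helly-Type Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered adaptive control aims at a tight parameter set from few samples. This paper determines the worst-case cost of dropping samples when $n$ parameters enter linearly and drift at a bounded rate, with symmetric convex bounds and arbitrary regressors. Let $k_q+1$ be the largest product of $q$ positive integers with sum $n+q$, and let $k_0=0$. Then $k_1=n$ and $k_n=2^n-1$. If $k$ of $T$ samples are kept, where $k_q\le k<k_{q+1}$ and $1\le q<n$, the optimal overestimation factor at the final instant has order $T^{1/q}$. If an estimate is needed every $H$ steps and $r$ samples per estimate are allowed on average, where $k_q<r<k_{q+1}$ and $0\le q<n$, the order is $H^{1/(q+1)}$. The constants depend on $n$ and $r$. The upper bounds choose samples with knowledge of the regressors, and the lower bounds hold despite that knowledge. We construct a plant on which a self-triggered controller needs $2^n-1$ samples per period to satisfy a state constraint, although $n$ samples in total suffice without drift. We also find the order of the Lipschitz selection constant, as a function of the aspect ratio, for every number of test points between $n+1$ and $2^n$.

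## I. Introduction

A self-triggered controller decides at each sampling instant when the next measurement will be taken [2]. The length of a safe open-loop interval depends on the model uncertainty. Adaptive model predictive control (MPC) reduces this uncertainty by tracking the feasible solution set (FSS) of the unknown parameters [3]. Zhang, Liu and Shi [1] combine the two ideas for time-varying parameters. Their estimator uses the polytopic set computation of [4] to limit overestimation, and their scheduler uses the estimate to sample less often. The saving is demonstrated numerically, which leaves open how far it can go.

Several estimators for drifting parameters discard data. The one in [5] keeps the latest measurements, and the one in [6] keeps the binding constraints of certain linear programs. For constant parameters, convergence rates under stochastic assumptions are given in [7]. For minimax state reconstruction in scalar-output linear time-varying systems, [8] shows that $n^2$ samples can replace the full history, and that this is sharp. There every measurement is a functional of one unknown vector. With drift, the unknown is a whole trajectory.

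The closest earlier work concerns Lipschitz selections. Fefferman and Shvartsman [9] proved that convex sets in $\mathbb R^n$, indexed by a metric space, have a Lipschitz selection once all subfamilies of $2^n$ sets have uniformly Lipschitz ones. Shvartsman [10] showed that $2^n$ cannot be lowered. These theorems locate the threshold for a bounded loss. To our knowledge, the size of the loss below the threshold has not been determined, nor has the long-run cost of repeated estimation.

This paper settles both questions up to constant factors, apart from finitely many threshold sampling rates. The setting is a bounded drift rate with symmetric convex uncertainty sets. 1) For a single estimate, the optimal overestimation is a power of the horizon whose exponent drops at $n$ explicit sample budgets (Theorem 1). The same thresholds govern Lipschitz selection on all finite metric spaces (Theorem 2). 2) For repeated estimates, they govern the average sampling rate, with different exponents (Theorem 3). 3) On a suitable plant, the lower bound applies to every self-triggered controller, whatever its estimator, cost or scheduler (Corollary 1). The upper bounds use knowledge of the regressors. They show that the lower bounds are sharp, and they are not proposed as online schedulers.

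Section II formulates the problem. Section III treats a single estimate, and Section IV treats the long run. Section V works out a case with three parameters, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $\oplus$ is the Minkowski sum. Intervals of times and indices consist of integers. A set $A$ is symmetric if $A=-A$. A symmetric body is a compact symmetric convex set with nonempty interior. A metric $\varrho$ is an ultrametric if $\varrho(x,z)\le\max\{\varrho(x,y),\varrho(y,z)\}$. We put $c_n=1/(2\sqrt n\,8^n)$, and $C_n\ge1$ denotes a sufficiently large constant depending only on $n$.

## II. Preliminaries and problem formulation

The plants studied in [1] have the form
$$x_{t+1}=f(x_t,u_t)+g(x_t,u_t)v_t+d_t,\tag{1}$$
with an unknown parameter $v_t\in\mathbb R^n$. Setting $y_t=x_{t+1}-f(x_t,u_t)$ and $\phi_t=g(x_t,u_t)$ gives
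$$y_t=\phi_tv_t+d_t.\tag{2}$$
A *sample* is one equation (2). In general it takes two state measurements. For the plant of Section IV-B it takes one.

**Assumption 1.** For all $t$, we have $v_t\in\mathcal V$, $d_t\in\mathcal D$ and $\|v_{t+1}-v_t\|\le1$. The set $\mathcal V$ is a symmetric body, and $\mathcal D$ is nonempty, compact, convex and symmetric.

This is the bounded-rate model of [1, Remark 1], with $v_t$ rescaled so that the rate equals one.

**Definition 1 (Error set).** Let $S$ be a set of times. A path $w_1,\dots,w_t\in\mathcal V$ is *admissible for $S$* if $\|w_{s+1}-w_s\|\le1$ for all $s<t$, and $\phi_sw_s\in\mathcal D$ for all $s\in S$ with $s<t$. The endpoints $w_t$ of these paths form the set $K_S(t)$. We write $K(t)$ when all samples are used.

The FSS for $v_t$ given the samples in $S$ equals $K_S(t)$ when the observed $y_s$ vanish. For any other data it lies in $v_t+2K_S(t)$, because half the difference of two consistent trajectories is admissible. Thus $K_S(t)$ is the worst-case FSS, up to translation and a factor of two. It contains $\mathcal V\cap B$ and is a symmetric body.

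**Definition 2 (Overestimation factors).** Let $\operatorname{ov}_S(t)=\inf\{\lambda\ge1:K_S(t)\subseteq\lambda K(t)\}$, and define
$$\lambda^*(n,k,T)=\sup\ \min_{|S|\le k}\operatorname{ov}_S(T+1),$$
$$\bar\lambda(n,r,H)=\sup\ \limsup_{J\to\infty}\ \min_{|S|\le rJ}\ \max_{1\le j\le J}\operatorname{ov}_S(jH+1).$$
The suprema range over all output dimensions, regressor sequences and sets $\mathcal V,\mathcal D$ satisfying Assumption 1.

Our objective is to find the order of these two quantities. The answer involves
$$P(n,q)=\max\Big\{\prod_{l=1}^q(b_l+1):\ b_l\ge0\text{ integers},\ \sum_{l=1}^q b_l\le n\Big\},\qquad k_q=P(n,q)-1.$$
Since $b+1\le2^b$, we always have $P(n,q)\le2^n$. Replacing a pair $(b,0)$ with $b\ge2$ by $(b-1,1)$ increases the product. Hence
$$0=k_0<k_1=n<k_2<\dots<k_n=2^n-1,$$
and for $1\le q\le n$ the maximizing $b_l$ are positive with sum $n$.

**Definition 3 (Selection).** Let $(X,\varrho)$ be a finite metric space with a nonempty convex set $F(x)\subseteq\mathbb R^n$ at each point. A *$\lambda$-selection* on $Z\subseteq X$ is a map $w$ with $w(x)\in F(x)$ and $\|w(x)-w(y)\|\le\lambda\varrho(x,y)$ for all $x,y\in Z$.

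Take $\varrho(s,t)=|s-t|$ and
$$F(t)=\{w\in\mathcal V:\phi_tw\in\mathcal D\}\quad(1\le t\le T),\qquad F(T+1)=\mathcal V.\tag{3}$$
For $S\subseteq[1,T]$, the set $K_S(T+1)$ then consists of the values at $T+1$ of the $1$-selections on $S\cup\{T+1\}$. Indeed, such a selection becomes an admissible path by linear interpolation and constant extension to earlier times.

**Lemma 1 ([9, Theorems 1.1 and 6.2]).** There is $\gamma_n\ge1$, depending only on $n$, with the following property. If every subset of $X$ with at most $2^n$ points has a $\lambda$-selection, then $X$ has a $\gamma_n\lambda$-selection.

We also need two classical facts. The first is Auerbach's argument.

**Lemma 2.** a) Among finitely many symmetric bodies $G_i\subset\mathbb R^n$, there are at most $n$ whose intersection lies in $n\bigcap_iG_i$.

b) If $A\subseteq A'$ are symmetric bodies and $\operatorname{vol}A'\le\kappa\operatorname{vol}A$, then $A'\subseteq n\kappa A$.

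*Proof.* a) Choose $p_1,\dots,p_n$ in the union of the polars of the $G_i$ to maximize $|\det(p_1,\dots,p_n)|$. For each $p_j$, choose a body whose polar contains it. By Cramer's rule, every $p$ in the union is a combination of the $p_j$ with coefficients in $[-1,1]$. So every $z$ common to the chosen bodies satisfies $p^{\mathrm T}z\le n$.

b) Let $sx\in A'$, where $x$ is on the boundary of $A$. Let $p$ be a unit outer normal of $A$ at $x$, let $h=p^{\mathrm T}x$, and let $\sigma$ be the $(n-1)$-volume of $A\cap p^\perp$. Brunn's theorem gives $\operatorname{vol}A\le2h\sigma$. The body $A'$ contains the double cone over this section with apexes $\pm sx$, whose volume is $2sh\sigma/n$. Hence $s\le n\kappa$. ∎

## III. Parameter estimation with a sample budget

### A. Regressors for which every sample matters

The following construction splits the parameters into $Q$ groups, each tied to its own time scale. A measurement of one group is useful only if all lower groups have just been measured. For $Q=n$, it is a quantitative counterpart of the sharpness result in [10].

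**Lemma 3.** Let $1\le Q\le n$, let $P=P(n,Q)$, and let $\Lambda\ge1$ be an integer. There are integers $t_1<\dots<t_P$ with $t_P-t_1\le(P-1)\Lambda^{Q-1}$, and row vectors $\psi_1,\dots,\psi_P$ with entries in $[0,1]$, such that:

a) If $w:\{t_1,\dots,t_P\}\to\mathbb R^n$ is $1$-Lipschitz and $|\psi_mw(t_m)|\le1$ for all $m<P$, then $|\psi_Pw(t_P)|\le P^2$.

b) For each $m_0<P$, there is a $1$-Lipschitz $w$ with $\|w(t_m)\|\le\Lambda^Q$ for all $m$, such that $\psi_mw(t_m)=0$ for $m\notin\{m_0,P\}$ and $\psi_Pw(t_P)=\Lambda/\sqrt n$.

*Proof.* Take positive $b_1,\dots,b_Q$ with sum $n$ that attain $P$. Put $R_0=1$ and $R_l=\prod_{i\le l}(b_i+1)$, so that
$$\sum_{i\le l}b_iR_{i-1}=R_l-1.\tag{4}$$
Label the coordinates of $\mathbb R^n$ by pairs $(l,a)$ with $1\le a\le b_l$, and call $l$ the level of the coordinate. Define scaled coordinates $\omega_{l,a}=w_{l,a}/\Lambda^{l-1}$.

Each $m\in[1,P-1]$ has a unique expression $m=cR_l+aR_{l-1}$ with an integer $c\ge0$ and $1\le a\le b_l$. Call $\ell(m)=l$ its *level* and $(l,a)$ its *own coordinate*. The index $P$ has level $Q+1$ and no own coordinate. Thus $\ell(m)>l$ exactly when $R_l$ divides $m$.

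Let $\psi_mw$ be the sum of $\omega$ over the own coordinate of $m$ and over all coordinates of level below $\ell(m)$. Set $t_{m+1}-t_m=\Lambda^{\ell(m)-1}$.

a) We prove by induction on $l$ that
$$|\omega_{l,a}(t_m)|\le PR_{l-1}\quad\text{whenever }m\in[1,P]\text{ is a multiple of }R_l.\tag{5}$$
The index $m'=m-R_l+aR_{l-1}$ has own coordinate $(l,a)$ and is a multiple of $R_{l-1}$. Its constraint, the induction hypothesis and (4) give
$$|\omega_{l,a}(t_{m'})|\le1+P(R_{l-1}-1).$$
The indices $m',\dots,m-1$ have level at most $l$, so $t_m-t_{m'}\le(P-1)\Lambda^{l-1}$. During this time $\omega_{l,a}$ changes by at most $P-1$, which proves (5). Summing (5) at $m=P$ and using (4) gives $|\psi_Pw(t_P)|\le P(P-1)$.

b) Starting from $m_0$, put $l_i=\ell(m_i)$ and let $m_{i+1}$ be the least multiple of $R_{l_i}$ above $m_i$. The levels increase strictly, so $m_s=P$ for some $s\le Q$. For $i<s$, give the scaled own coordinate of $m_i$ the value $(-1)^i\Lambda$ at the times $t_m$ with
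$$m_{i+1}-R_{l_i}<m\le m_{i+1},\tag{6}$$
and the value zero at the other times. All remaining coordinates are zero.

Within the range (6), this coordinate occurs only in $\psi_{m_i}$ and $\psi_{m_{i+1}}$. The contributions therefore cancel at $m_1,\dots,m_{s-1}$. Hence $\psi_mw(t_m)=0$ for $m\notin\{m_0,P\}$, and $\psi_Pw(t_P)=\pm\Lambda$.

The unscaled coordinate has magnitude $\Lambda^{l_i}$. It changes between $t_m$ and $t_{m+1}$ only if $R_{l_i}$ divides $m$, and then $t_{m+1}-t_m\ge\Lambda^{l_i}$. So each coordinate is $1$-Lipschitz and bounded by $\Lambda^Q$. Multiplying $w$ by $\pm1/\sqrt n$ completes the proof. ∎

### B. Removing samples

For the upper bound, we first replace the metric by one with few distances. The construction is the standard single-linkage ultrametric.

**Lemma 4.** Let $(X,\varrho)$ have $N$ points and nonzero distances between $1$ and $\Delta$. There is an ultrametric $\tilde\varrho$ with $\tilde\varrho\le\varrho\le N\tilde\varrho$. For each $q\ge1$, there is also one with at most $q$ nonzero values and $\tilde\varrho\le\varrho\le N\Delta^{1/q}\tilde\varrho$.

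*Proof.* Let $\tilde\varrho(x,y)$ be the minimum, over chains from $x$ to $y$, of the longest step. This gives the first claim. For the second, round every nonzero value down to the nearest of $1,\Delta^{1/q},\dots,\Delta^{(q-1)/q}$. Monotone rounding preserves the ultrametric inequality. ∎

The next lemma follows the idea in [10] of applying Helly's theorem at a branching point of a tree. The additions are a count that depends on the number of scales, and part b), which gives one subset valid for the whole error set.

**Lemma 5.** Let $(X,\varrho)$ be an ultrametric space with at most $q$ nonzero distances, and let $|X|>P(n,q)$.

a) If every proper subset of $X$ has a $\lambda$-selection, then $X$ has a $2\lambda$-selection.

b) Suppose all $F(x)$ are symmetric, and fix $o\in X$. For $Z\ni o$, let $E(Z)$ be the set of values at $o$ of the $1$-selections on $Z$. Then some proper subset $Z\ni o$ satisfies $E(Z)\subseteq(n+1)E(X)$.

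*Proof.* By scaling the metric, take $\lambda=1$. Let $X_0=X$. If $X_{l-1}$ has diameter $D>0$, split it into the equivalence classes of the relation $\varrho<D$, and let $b_l+1$ be their number. Let $X_l$ be a largest class. Set the other $b_l$ classes aside, assigning each the radius $D$.

After at most $q$ steps a single point $x_0$ remains, and $|X|\le\prod_l(b_l+1)$. Since $|X|>P(n,q)$, the number $m=\sum_lb_l$ of classes set aside is at least $n+1$. Call these classes $Y_1,\dots,Y_m$ and their radii $r_1,\dots,r_m$. Put $Y_0=\{x_0\}$ and $r_0=0$. Then
$$\operatorname{diam}Y_i\le r_i,\qquad\varrho(y,y')=\max\{r_i,r_j\}\quad(y\in Y_i,\ y'\in Y_j,\ i\ne j).\tag{7}$$

Let $G_i$ be the set of $\xi\in\mathbb R^n$ such that some $1$-selection on $Y_i$ stays within $r_i$ of $\xi$. Each $G_i$ is convex. For every $1$-selection $w$ on $X\setminus Y_j$, there is a point $\xi$ with
$$\|w(y)-\xi\|\le r_i\quad\text{for all }y\in Y_i,\ i\ne j.\tag{8}$$
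If $j\neq0$, take $\xi=w(x_0)$. If $j=0$, take a value of $w$ on a class of smallest positive radius. In both cases (8) follows from (7), and $\xi\in\bigcap_{i\ne j}G_i$.

a) Any $m$ of the $m+1\ge n+2$ sets $G_i$ intersect. By Helly's theorem, all of them have a common point. Join the corresponding selections on the $Y_i$. Their values on $Y_i$ and $Y_j$ differ by at most $r_i+r_j$, so (7) shows that the result is a $2$-selection.

b) Now the $G_i$ are symmetric and contain the origin. We claim that some $j$ with $o\notin Y_j$ satisfies
$$\bigcap_{i\ne j}G_i\subseteq nG_j.$$
Otherwise, for $n+1$ such indices $j$, choose $\xi_j\in\bigcap_{i\ne j}G_i$ outside $nG_j$. These vectors satisfy a nontrivial linear relation. Solve it for a vector $\xi_j$ whose coefficient has the largest modulus. This expresses $\xi_j$ through $n$ points of $G_j$ with coefficients in $[-1,1]$, so $\xi_j\in nG_j$, a contradiction.

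Take $Z=X\setminus Y_j$. Let $w$ be a $1$-selection on $Z$, and let $\xi$ satisfy (8). Since $\xi\in nG_j$, we can extend $w$ to $Y_j$ by an $n$-Lipschitz map with values in the sets $nF(y)$ and within $nr_j$ of $\xi$. By (7) and (8), the extended map is $(n+1)$-Lipschitz. Dividing it by $n+1$ gives a $1$-selection on $X$. ∎

### C. The optimal overestimation factor

**Theorem 1.** Under Assumption 1, the following hold.

a) If $k<n\le T$, then $\lambda^*(n,k,T)=\infty$.

b) If $1\le q<n$ and $k_q\le k<k_{q+1}$, then for all $T\ge1$,
$$c_nT^{1/q}\le\lambda^*(n,k,T)\le C_nT^{1/q}.$$

c) If $k\ge2^n-1$, then $\lambda^*(n,k,T)\le C_n$ for all $T\ge1$.

*Proof.* We omit the argument $T+1$ from the error sets.

*Lower bounds.* Let $\mathcal D=[-1,1]$. For a), measure each coordinate once and take $\mathcal V=[-R,R]^n$. Then $K$ is bounded independently of $R$. If $|S|<n$, then $K_S$ contains $R$ times a coordinate vector. Let $R\to\infty$.

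For b), put $Q=q+1$ and $P=P(n,Q)$. If $T<P$, the claimed bound is below one. Otherwise, apply Lemma 3 with
$$\Lambda=\lfloor(T/P)^{1/q}\rfloor\ge T^{1/q}/(2P),$$
and translate the times so that $t_P=T+1$. Then $t_1\ge1$. Let $\mathcal V=[-\Lambda^Q,\Lambda^Q]^n$, let $\phi_{t_m}=\psi_m$ for $m<P$, and let all other regressors vanish.

Since $k<P-1$, every allowed $S$ misses some $t_{m_0}$ with $m_0<P$. By Lemma 3, $\psi_P$ is at most $P^2$ on $K$ and reaches $\Lambda/\sqrt n$ on $K_S$. Therefore
$$\lambda^*(n,k,T)\ge\frac{\Lambda}{\sqrt nP^2}\ge\frac{T^{1/q}}{2\sqrt nP^3}\ge c_nT^{1/q}.\tag{9}$$

*Upper bounds.* Let $z$ belong to $K_S$ for every $S$ with $|S|<2^n$. Use the sets (3), with $F(T+1)$ replaced by $\{z\}$. Every set of at most $2^n$ times has a $1$-selection, since the zero map serves for those omitting $T+1$. Lemma 1 then gives $z\in\gamma_nK$.

Apply Lemma 2a) to these bodies $K_S$, and let $S_0$ be the union of the chosen sample sets. Then
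$$|S_0|\le n(2^n-1),\qquad K_{S_0}\subseteq n\gamma_nK.$$

Now return to the sets (3), and put $o=T+1$, $X=S_0\cup\{o\}$ and $N=|X|\le n2^n$. Give $X$ the ultrametric with at most $q$ values from Lemma 4, with $\Delta=T$. Apply Lemma 5b) repeatedly until a set $Z=S\cup\{o\}$ with $|Z|\le P(n,q)$ remains. Then $|S|\le k_q$ and, with $E$ referring to the ultrametric,
$$K_S\subseteq NT^{1/q}E(Z)\subseteq N(n+1)^NT^{1/q}E(X)\subseteq N(n+1)^NT^{1/q}K_{S_0}.$$
The first inclusion follows by scaling a selection down, and the last follows from $\tilde\varrho\le\varrho$. This proves b).

For c), use the first ultrametric of Lemma 4. The factor $T^{1/q}$ disappears. Samples can be removed as long as $|Z|>2^n$, because $P(n,q)\le2^n$ for every $q$. ∎

The constant obtained above is very large. A larger budget gives a small explicit one. The sets in the next proof resemble the iterated refinements of [9], [11].

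**Proposition 1.** Under Assumption 1, $\lambda^*(n,n^q,T)\le2qn^q\lceil T^{1/q}\rceil$ for all integers $q\ge1$.

*Proof.* Put $\Lambda=\lceil T^{1/q}\rceil$ and work on the times $[T+1-\Lambda^q,T+1]$. Extend (3) by $F(t)=\mathcal V$ for $t\le0$, and extend paths to these times as constants. Define
$$E_0(t)=F(t),\qquad G_l(t)=E_l(t)\oplus\Lambda^lB,\qquad E_l(t)=\bigcap_{|s-t|\le\Lambda^l}G_{l-1}(s),$$
and let $E=\bigcap_{l=1}^qE_l(T+1)$.

We first show that $\mathcal V\cap E\subseteq2qK$. For $z\in\mathcal V\cap E$, the constant path $z$ lies in $G_{q-1}(t)$ for all $t$. Suppose a path ending at $z$ lies in $G_l(t)$ for all $t$. At each grid time $\tau=T+1-j\Lambda^l$, move it by at most $\Lambda^l$ into $E_l(\tau)$, keeping the endpoint fixed. Interpolate linearly between grid times. The Lipschitz constant grows by at most two.

If $l\ge1$, the two grid values adjacent to a time $t$ lie in $G_{l-1}(t)$, so the new path does too. After the steps $l=q-1,\dots,0$, we have a $2q$-selection ending at $z$.

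Next, for each $l$ and $t$ there are at most $n^l$ samples that force $w_t\in n^l\Lambda E_l(t)$ on admissible paths. This is clear for $l=0$. For $l\ge1$, choose at most $n$ of the bodies $G_{l-1}(s)$ by Lemma 2a), and collect the samples for the pairs $(l-1,s)$. For each chosen $s$,
$$w_t\in n^{l-1}\Lambda E_{l-1}(s)\oplus\Lambda^lB\subseteq n^{l-1}\Lambda G_{l-1}(s),$$
which gives the claim.

Finally, $E$ is itself an intersection of bodies $G_{l-1}(s)$ with $l\le q$ and $T+1-s\le\Lambda^l$. The same step gives at most $n^q$ samples with $K_S\subseteq n^q\Lambda(\mathcal V\cap E)$. ∎

**Remark 1.** For fixed $q$ and large $n$, we have $k_q\le n^q<k_{q+1}$. Proposition 1 and (9) then determine $\lambda^*(n,n^q,T)$ up to a factor polynomial in $n$.

### D. Selections with fewer than $2^n$ test points

For the existence of a selection, neither symmetry nor the time axis is needed. Consider all finite metric spaces with nonzero distances between $1$ and $\Delta$, and all families of convex sets in $\mathbb R^n$ that have a $1$-selection on every subset of at most $k$ points. Let $\Gamma(n,k,\Delta)$ be the infimum of those $\lambda\ge1$ for which all these families have a $\lambda$-selection.

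**Theorem 2.** If $1\le q<n$ and $P(n,q)\le k<P(n,q+1)$, then for all $\Delta\ge1$,
$$c_n\Delta^{1/q}\le\Gamma(n,k,\Delta)\le C_n\Delta^{1/q}.$$

*Proof.* Take a subset with $N\le2^n$ points and give it the ultrametric with at most $q$ values from Lemma 4. In this ultrametric, all its subsets of at most $k$ points have $N\Delta^{1/q}$-selections. Lemma 5a) and induction on the size give a $2^NN\Delta^{1/q}$-selection on all $N$ points. The same bound holds in the original metric, and Lemma 1 gives the upper estimate.

For the lower estimate, put $Q=q+1$ and $P=P(n,Q)$. We may assume $\Delta\ge P$. Use Lemma 3 with $\Lambda=\lfloor(\Delta/P)^{1/q}\rfloor$, and set
$$F(t_m)=\ker\psi_m\quad(m<P),\qquad F(t_P)=\{w:\psi_Pw=\Lambda/\sqrt n\}.$$
Every proper subset has a $1$-selection, given by the zero map or by Lemma 3b). By Lemma 3a) and scaling, a $\lambda$-selection on all $P$ points requires $\lambda P^2\ge\Lambda/\sqrt n$. The bound follows as in (9). ∎

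## IV. Self-triggered sampling in the long run

### A. Average sampling rate

When estimates are needed repeatedly, information about the wide directions of the error set can be reused. The next lemma shows that a coarse estimate and a short recent window together determine the error set up to a constant.

**Lemma 6.** Let $1\le W<t$ and $I=[t-W+1,t-1]$. Then
$$(K(t)\oplus WB)\cap K_I(t)\subseteq4K(t).$$

*Proof.* Let $z$ belong to the left side. Take a path $w$ admissible for all samples with $\|w_t-z\|\le W$, and a path $w'$ admissible for $I$ with $w'_t=z$. They differ by at most $3W$ on $[t-W,t]$. Put $\theta_s=\max\{0,1-(t-s)/W\}$. The path $(1-\theta_s)w_s+\theta_sw'_s$ ends at $z$, stays in $\mathcal V$ and satisfies every sample constraint. Its steps have length at most $1+3=4$, so one quarter of it is admissible. ∎

**Theorem 3.** Under Assumption 1, let $0\le q<n$ and $k_q<r<k_{q+1}$. There is $C_{n,r}$ such that for all integers $H\ge1$,
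$$c_nH^{1/(q+1)}\le\bar\lambda(n,r,H)\le C_{n,r}H^{1/(q+1)}.$$
If $r\ge2^n-1$, then $\bar\lambda(n,r,H)\le C_n$.

*Proof.* The last claim follows by applying Theorem 1c) at each instant $jH+1$.

*Lower bound.* Put $Q=q+1$ and $P=P(n,Q)$. We may assume $H\ge P$. Apply Lemma 3 with $\Lambda=\lfloor(H/P)^{1/Q}\rfloor$ and $t_P=H+1$. Then $t_1\ge1+\Lambda^Q$. Take $\mathcal D=[-1,1]$, $\mathcal V=[-\Lambda^Q,\Lambda^Q]^n$ and
$$\phi_{jH+t_m}=\psi_m\qquad(j\ge0,\ m<P),\tag{10}$$
with all other regressors zero.

Since $r<P-1$, a set of at most $rJ$ samples misses some time $jH+t_{m_0}$ with $j<J$ and $m_0<P$. Consider the path that is zero until $jH+1$, moves linearly to the first value of the map in Lemma 3b), and then follows that map, shifted by $jH$. It is admissible for $S$, because the linear part has at least $\Lambda^Q$ steps. As in (9), $\operatorname{ov}_S((j+1)H+1)\ge c_nH^{1/Q}$.

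*Upper bound.* Fix an integer $M>(n+1)2^n/(r-k_q)$. Write $K_j=K(jH+1)$ and $A_j=K_j\oplus MHB$. The drift bound gives $K_j\subseteq K_i\oplus(j-i)HB$ for $j\ge i$, so
$$A_j\subseteq2A_i\qquad(i\le j\le i+M).\tag{11}$$

We update a coarse estimate rarely, using a volume test similar to the determinant test of [12]. Call $j=1$ a *refresh*. After a refresh $i$, the next is the first $j>i$ for which $j=i+M$ or $\operatorname{vol}A_j\le\frac12\operatorname{vol}A_i$.

Between consecutive refreshes, $\log_2\operatorname{vol}A_j$ rises by at most $n$ if they are $M$ apart. Otherwise it falls by at least one. It is bounded below because $A_j\supseteq MHB$. Hence there are at most $(n+1)J/M+O(1)$ refreshes up to $J$, where the last term is independent of $J$.

For each refresh $i\le J$, put into $S$ the at most $2^n-1$ samples that Theorem 1c) provides for the instant $iH+1$. Let $j\le J$, and let $i\le j$ be the latest refresh. Then $j-i<M$ and $\operatorname{vol}A_j>\frac12\operatorname{vol}A_i$. By (11) and Lemma 2b), $A_i\subseteq n2^nA_j$. With $t=jH+1$ and $W=\lceil H^{q/(q+1)}\rceil\le H$, it follows that
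$$K_S(t)\subseteq C_nK_i\oplus MHB\subseteq n2^nC_nA_j\subseteq n2^nC_nMH^{1/(q+1)}(K_j\oplus WB).\tag{12}$$

For each $j\le J$, also apply Theorem 1b) to the window $I=[t-W+1,t-1]$, and add its at most $k_q$ samples to $S$. This gives
$$K_S(t)\subseteq2C_nH^{1/(q+1)}K_I(t).\tag{13}$$
If $W=1$, which includes the case $q=0$, the window is empty and (13) holds without samples.

Lemma 6, (12) and (13) yield $\operatorname{ov}_S(t)\le4n2^nC_nMH^{1/(q+1)}$. Finally,
$$|S|\le k_qJ+(n+1)2^nJ/M+O(1),$$
which is at most $rJ$ for large $J$. ∎

**Remark 2.** At a threshold $r=k_q$ with $1\le q<n$, monotonicity places the order between $H^{1/(q+1)}$ and $H^{1/q}$. We do not determine it there.

### B. Robust constraint satisfaction

We now show that the lower bound restricts closed-loop behavior. A *self-triggered controller* is any deterministic rule that, at each sampling instant, chooses the next instant and the inputs until then from the states sampled so far.

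Let $1\le Q\le n$, $P=P(n,Q)$ and $H\ge P$. Take $\Lambda$, $\mathcal V$ and $\phi_t$ as in (10), and put $\mu=1/(2n\Lambda^Q)$. Consider the scalar plant
$$z_{t+1}=u_t+a_tv_t+d_t,\qquad|d_t|\le\mu,\qquad t\ge2,\qquad z_2=0.\tag{14}$$
Here $a_t=\psi_P/(4P^2)$ if $t\equiv1\pmod H$, and $a_t=\mu\phi_t$ otherwise. The parameter satisfies Assumption 1, and the inputs are limited to $|u_t|\le n\Lambda^Q$. Adding a periodic counter to the state puts (14) in the form (1).

**Corollary 1.** For the plant (14), some self-triggered controller with $k_Q$ samples per period guarantees $|z_t|\le1$ for all $t$. Every self-triggered controller that guarantees $|z_t|<\frac14c_nH^{1/Q}$ for all $t$ takes at least $k_Q$ samples in every period of the run with $v\equiv0$ and $d\equiv0$.

*Proof.* Sample at the times $jH+t_m+1$, for $m<P$. After subtracting the input and dividing by $\mu$, these measurements give the regression (10) with noise bound one. At the times $t\equiv1\pmod H$, apply $u_t=-a_t\hat v_t$ for any $\hat v_t$ in the FSS. Lemma 3a) gives $|a_t(v_t-\hat v_t)|\le\frac12$. At the other times apply $u_t=0$, and note that $|a_tv_t|\le\frac12$. Since $\mu\le\frac12$, the first claim follows.

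Suppose a controller omits one of these times, say $jH+t_{m_0}+1$, in the run with $v\equiv0$ and $d\equiv0$. Let $w$ be the path from the lower bound of Theorem 3, continued as a constant. The runs with $v=\pm w$ and $d\equiv0$ produce the same samples as the zero run up to $t=(j+1)H+1$. The input $u_t$ is therefore the same in both. In one of them,
$$|z_{t+1}|\ge|a_tw_t|=\frac{\Lambda}{4\sqrt nP^2}\ge\tfrac14c_nH^{1/Q}.\qquad∎$$

**Remark 3.** For $Q=n$ and large $H$, the constraint $|z_t|\le1$ thus requires exactly $2^n-1$ samples per period. If the parameter is known to be constant, $n$ samples suffice for all time. Indeed, for constant $w$, the constraints with indices $m=aR_{l-1}$ give $|\omega_{l,a}|\le R_{l-1}$ by (4) and induction. Hence $|\psi_Pw|\le P-1$, and the same control law applies.

## V. Illustrative example

Take $n=3$, $(b_1,b_2)=(2,1)$ and noise-free measurements, and let $\mathcal V=[-\Lambda^2,\Lambda^2]^3$. Lemma 3 gives five informative samples, at the times $1,2,3,\Lambda+3,\Lambda+4$. Their regressors are
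$$(1,0,0),\quad(0,1,0),\quad(1,1,1/\Lambda),\quad(1,0,0),\quad(0,1,0).$$
The quantity to be predicted is $\psi v$ at time $\Lambda+5$, where $\psi=(1,1,1/\Lambda)$.

With all five samples, the first two coordinates of an admissible path are bounded by $2$ and $1$, both at time $3$ and at the final time. The third coordinate is therefore bounded by $3\Lambda$ at time $3$ and by $4\Lambda+2$ at the end. Hence $|\psi w|\le7+2/\Lambda$ on $K$.

Omitting any one sample allows $|\psi w|=\Lambda$:

- Without the first, stay at $(\Lambda,0,-\Lambda^2)$ until time $3$, and return the first coordinate to zero during the long gap. The second sample is treated symmetrically.
- Without the third, stay at $(0,0,\Lambda^2)$.
- Without the fourth or fifth, start at zero and raise the corresponding coordinate to $\Lambda$ during the long gap.

For $\Lambda=1000$, every choice of four samples thus overestimates by a factor above $142$. Table I lists the budgets given by Theorem 1.

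**Table I.** Least number of samples that guarantees each order of overestimation.

| $n$ | $T$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/5}$ | bounded |
|---|---|---|---|---|---|---|
| 2 | 2 | 3 | 3 | 3 | 3 | 3 |
| 3 | 3 | 5 | 7 | 7 | 7 | 7 |
| 4 | 4 | 8 | 11 | 15 | 15 | 15 |
| 5 | 5 | 11 | 17 | 23 | 31 | 31 |
| 6 | 6 | 15 | 26 | 35 | 47 | 63 |

## VI. Conclusion

For parameters with a bounded drift rate and symmetric uncertainty sets, the worst-case trade-off between sampling and overestimation changes at the budgets $k_1=n<k_2<\dots<k_n=2^n-1$. We obtained matching orders for a single estimate, and for the long-run sampling rate away from the thresholds. The lower bounds come from trajectories that the samples cannot distinguish, so better set computation or a different triggering rule cannot remove them. It remains open which of the upper bounds can be attained when the regressors are revealed online.
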